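# The Arithmetic Cost of Ranked Hypotheses under Hierarchical Evidence

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

*This article proves an unconditional lower bound for the exact implementation of Dempster's rule with hierarchical evidence. The task is to find the degree of belief, or the plausibility, of each initial segment of a list of the n possible answers. On a complete binary tree this takes Θ(n log n) arithmetic operations for almost every list, even if the program is designed for that list and may subtract, divide, and branch. Matching bounds are obtained for all balanced trees. Every large tree with bounded branching has a list requiring Ω(n log log n) operations.*

## Introduction

Shafer and Logan [18] showed how to combine evidence for and against the nodes of a diagnostic tree exactly, with a number of arithmetic operations linear in the size of the tree. Their algorithm gives the belief and plausibility of every node. They also argued that hypotheses outside the tree deserve attention, and they noted that their method does not reach many of these [18, Sections 2 and 4.5].

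Their discussion of Barnett's technique [1] points to a natural family of such hypotheses: rank the possible answers, and examine the first one, the first two, and so on [18, Section 1.6]. There are no more of these hypotheses than there are nodes in the tree. When the evidence bears only on single answers, they can all be evaluated in linear time. One might expect the same for hierarchical evidence.

We show that this is impossible. On a complete tree with $n$ leaves, depth $d$, and any branching factor, almost every list requires $\Omega(nd)$ operations, and $O(nd)$ suffice. Thus recomputing the whole path to the root for each new answer is optimal up to a constant factor, even when the list is known in advance. We also show that a class of trees closed under deletion of leaves admits linear computation for all lists if and only if its depth is bounded. The bounds concern exact arithmetic on real inputs and use no unproved hypothesis.

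Section 1 assembles the tools, which come from the work of Strassen, Morgenstern, and Chazelle. Section 2 defines the problem and states the results. Section 3 extracts a matrix of zeros and ones from the tree and the list. In Section 4 we show that this matrix has very large minors, which is the main step, and we give the matching algorithms. Section 5 describes extensions.

## 1. The Mathematics of Arithmetic Lower Bounds

### 1.1. Programs

A *program* starts from its inputs and arbitrary real constants, and performs a sequence of additions, subtractions, multiplications, and divisions. Its results are rational functions of the inputs. A step is *essential* if it multiplies two nonconstant functions or divides by a nonconstant function.

Lower bounds for such programs also apply to the worst case of programs that branch on comparisons, provided they are correct on a non-empty open set of inputs. Indeed, the finitely many paths of such a program divide that set into semialgebraic pieces, one of which has an interior point. The corresponding path computes the desired rational functions on an open set, and hence identically.

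### 1.2. Leading exponents

Fix a total order on $\mathbb Z^N$ that is compatible with addition. For a nonzero polynomial $f$ in $x_1,\dots,x_N$, let $\ell(f)$ be the largest exponent vector occurring in $f$, and put $\ell(f/g)=\ell(f)-\ell(g)$. Then $\ell$ turns products into sums. A sum of functions with distinct values of $\ell$ is nonzero, and its value is the largest of theirs.

The following lemma is a form of Strassen's degree bound [19]. Its conclusion resembles Morgenstern's determinant bound for linear programs with bounded coefficients [12].

**Lemma 1.1.** *Suppose a program with $L$ essential steps computes nonzero functions $f_1,\dots,f_n$. Then every minor of the matrix with rows $\ell(f_i)$ has absolute value at most $2^L$.*

**Proof.** Take a minor with rows $I$, columns $J$, and absolute value $D>0$. Let $g=(g_1,\dots,g_N)$ consist of the $f_i$ for $i\in I$ and the $x_j$ for $j\notin J$. The vectors $\ell(g_i)$ form a basis of a lattice $\Lambda$ of index $D$ in $\mathbb Z^N$.

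Distinct monomials in $g$ have distinct values of $\ell$. So the $g_i$ are algebraically independent, and $\ell$ maps the nonzero elements of the field $\mathbb C(g)$ into $\Lambda$. Monomials in $x$ with exponents in distinct cosets of $\Lambda$ are therefore linearly independent over $\mathbb C(g)$. This gives $[\mathbb C(x):\mathbb C(g)]\ge D$.

Let $U\subseteq\mathbb C^N$ be the Zariski open set on which the program never divides by zero. In characteristic zero, a general fibre of the dominant map $g:U\to\mathbb C^N$ has exactly $[\mathbb C(x):\mathbb C(g)]$ points [8, Lecture 7]. Choose such a fibre, $g=a$.

Introduce an unknown $z_j$ for each essential step. The step is described by an equation $z_j=uv$ or $z_jv=u$, where $u$ and $v$ are affine in $x$ and the earlier $z$'s. The equations $g=a$ are affine in $x$ and $z$. Each point of the fibre gives a solution of this system. The solution is isolated, because near it the divisors remain nonzero and $x$ determines $z$. By Bézout's inequality [5], $L$ quadratic and $N$ affine equations in $L+N$ unknowns have at most $2^L$ isolated solutions. □

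### 1.3. Volumes

For a real $n\times n$ matrix $X$ with singular values $\sigma_1\ge\dots\ge\sigma_n$, set

$$\Psi(X)=\sum_i\ln\max(1,\sigma_i).$$

Then $e^{\Psi(X)}$ is the largest factor by which $X$ multiplies volume on a subspace of any dimension. We need three standard facts:

$$\Psi(XY)\le\Psi(X)+\Psi(Y); \tag{1}$$

$$X\text{ has a minor of absolute value at least }2^{-n}e^{\Psi(X)}; \tag{2}$$

$$|\Psi(X)-\Psi(Y)|\le \operatorname{rank}(X-Y)\,\ln n\quad\text{for 0–1 matrices }X,Y. \tag{3}$$

The description by volumes gives (1). For (2), note that $\sigma_1\cdots\sigma_r$ is the norm of the matrix of $r\times r$ minors, which has at most $2^n$ rows and columns; the empty minor counts as 1. For (3), use $\sigma_1\le n$ and Weyl's inequality $\sigma_{i+r}(X)\le\sigma_i(Y)$, where $r=\operatorname{rank}(X-Y)$.

### 1.4. Chazelle's technique

For points of the plane, write $p<z$ if $p$ is smaller in both coordinates. The next lemma is a determinant version of Chazelle's bound for off-line range searching [2], which rests on Roth's method [17]. We need it only for unbalanced trees, and we include a proof for completeness.

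**Lemma 1.2.** *For each integer $h\ge4$ there are $s$ "sites" $p_j$ and $s$ "corners" $z_i$ in the plane, with $2^h/7\le s\le2^h$ and no two agreeing in either coordinate, such that the 0–1 matrix $([p_j<z_i])$ has squared determinant at least $((h-3)/2^{16})^s$.*

**Proof.** To each string $a\in\{0,1\}^h$ associate the point with binary coordinates $(0.a_1\dots a_h,\ 0.a_h\dots a_1)$. Every half-open dyadic box of shape $2^{-i}\times2^{i-h}$ in the unit square contains exactly one of these points. Call $i\in\{2,\dots,h-2\}$ *good* for $a$ if $a_{i-1}\ne a_i$ and $a_{i+1}\ne a_{i+2}$. In that case the point lies in the middle half of its box in both directions. Each $i$ is good for a quarter of the strings, so at least a seventh of the strings have at least $(h-3)/8$ good indices. Their points are our sites.

Let $\varphi_j(z)=[p_j<z]$. The normalized product Haar functions of the boxes are orthonormal in $L^2([0,1]^2)$. The inner product of $\varphi_j$ with the Haar function of $I\times J$ is zero unless $p_j\in I\times J$. In that case its absolute value is $2^{h/2}$ times the product of the distances from the coordinates of $p_j$ to the nearer ends of $I$ and $J$. For a good index this is at least $2^{-h/2}/16$. Bessel's inequality gives

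$$\Big\|\sum_ju_j\varphi_j\Big\|^2\ge(h-3)\,2^{-h-11}\sum_ju_j^2 .$$

So the Gram matrix $\Gamma$ of the $\varphi_j$ has determinant at least $((h-3)2^{-h-11})^s$. For independent uniform corners, expanding the determinant gives $\mathrm E\det(\varphi_j(z_i))^2=s!\det\Gamma$. The result follows because $s!\ge(s/e)^s\ge(2^{h-5})^s$. □

## 2. The List Problem

The frame $\Theta$ is the set of the $n\ge2$ leaves of a rooted tree in which every nonterminal node has at least two daughters. We identify each node with the set of leaves at or below it.

Each node $A\ne\Theta$ carries a random set $S_A$, equal to $A$ with probability $p_A$, to $\bar A$ with probability $q_A$, and to $\Theta$ otherwise. These sets are independent. As in [18], $p_A$ and $q_A$ are less than one and may be zero. We call the evidence *negative* if every $p_A$ is zero. Dempster's rule gives

$$\mathrm{Pl}(C)=\frac{Z(C)}{Z(\Theta)},\qquad Z(C)=\Pr\Big[C\cap\bigcap_AS_A\ne\emptyset\Big],\qquad \mathrm{Bel}(C)=1-\mathrm{Pl}(\bar C).$$

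Any single value is easy to find by applying Barnett's idea recursively. Put $\alpha_A=p_A/(1-p_A)$ and $\beta_A=(1-p_A-q_A)/(1-p_A)$, with $\alpha_\Theta=0$ and $\beta_\Theta=1$. For a leaf $A=\{\theta\}$, set $y'_A=[\theta\in C]$ and $z'_A=0$. Then compute

$$\begin{aligned}y'_A&=1-\prod_B(1-y_B),& z'_A&=\sum_Bz_B &&(A\text{ nonterminal}),\\ y_A&=\beta_Ay'_A,& z_A&=\alpha_Ay'_A+(\alpha_A+\beta_A)z'_A&&(\text{all }A),\end{aligned}\tag{4}$$

where $B$ ranges over the daughters of $A$.

To interpret (4), say that a node $E\neq\Theta$ is *affirmed* if $S_E=E$. Consider the event that some element of $C\cap A$ lies in $S_E$ for every node $E\subseteq A$. Split it according to whether none or some of these nodes are affirmed. The two probabilities, divided by $\prod_{E\subseteq A}(1-p_E)$, are $y_A$ and $z_A$. This follows by induction, since affirmations in the subtrees of two different daughters contradict each other, while a subtree without affirmations excludes nothing outside itself. Hence $Z(C)$ is $y_\Theta+z_\Theta$ times a positive factor independent of $C$. For negative evidence the factor is 1.

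A *list* is an ordering $\theta_1,\dots,\theta_n$ of $\Theta$. Put $C_t=\{\theta_1,\dots,\theta_t\}$. The *list problem* is to compute $\mathrm{Pl}(C_1),\dots,\mathrm{Pl}(C_n)$ from the $p_A$ and $q_A$. The *cost* of the list is the least worst-case number of arithmetic steps in a program that does so. The program may depend on the tree and the list in any way. Computing the $\mathrm{Bel}(C_t)$ is the same problem for the reversed list, up to $n$ subtractions.

At each nonterminal node $A$, choose a largest daughter $A^*$. Call the edge to $A^*$ *heavy* and the edges to the other daughters *light*. Define

$$W=\sum_A|A|,\qquad H=\sum_A\big(|A|-|A^*|\big),$$

with both sums over nonterminal nodes. Thus $W$ is the sum of the depths of the leaves, and $H$ is the same sum with only light edges counted.

**Theorem 2.1.** *There are absolute constants $c_1,c_2,c_3>0$ with the following property. For every tree, and for all but a fraction $\exp(-c_3n/\ln^4n)$ of its lists, every program for the list problem has at least $c_1H-c_2n$ essential steps, and $\Omega(H)$ steps altogether. This holds even if the evidence is required to be negative.*

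**Theorem 2.2.** *Fix $f$. If $n$ is sufficiently large and no node has more than $f$ daughters, then some list requires $\Omega(n\log\log n)$ essential steps, even for negative evidence.*

**Theorem 2.3.** *For every tree, every list has cost $O(\min(W,\ n\log n))$. Moreover, if any two members of a family of subsets of $\Theta$ are nested or disjoint, then all their beliefs and plausibilities can be computed in $O(n\log n)$ arithmetic steps.*

Call a tree *$\varepsilon$-balanced* if $|A^*|\le(1-\varepsilon)|A|$ at every nonterminal node. Then $H\ge\varepsilon W$, and the bounds match.

**Corollary 2.4.** *For fixed $\varepsilon>0$, all but a fraction $o(1)$ of the lists of an $\varepsilon$-balanced tree have cost $\Theta(W)$. For a complete $f$-ary tree of depth $d$ this cost is $\Theta(nd)$, with constants independent of $f$ and $d$.*

To *restrict* a tree is to delete some leaves, discard empty nodes, and suppress nodes with a single daughter.

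**Corollary 2.5.** *In a class of trees closed under restriction, the cost is $O(n)$ for all trees and lists if and only if the depth is bounded.*

**Proof.** Bounded depth gives $W=O(n)$. A tree of depth $d$ restricts to a binary tree with $d+1$ leaves, so Theorem 2.2 applies when the depth is unbounded. □

## 3. The Interaction of a Tree and a List

Until Section 4.5 the evidence is negative. Put $x_A=1-q_A$. Inclusion and exclusion give

$$Z(C)=\sum_{\emptyset\ne F\subseteq C}(-1)^{|F|+1}\prod_{A\ne\Theta,\ A\cap F\ne\emptyset}x_A. \tag{5}$$

Nothing cancels in (5), since the leaf variables in a monomial determine $F$.

Label each nonterminal node *exclusive* or *inclusive*, in any way. Call a set of leaves *admissible* if it meets at most one daughter of each exclusive node. Equivalently, any two of its elements have an inclusive lowest common ancestor. Singletons are admissible, and so are subsets of admissible sets.

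Given a list, let $F(C)$ be the admissible subset $F$ of $C$ that maximizes $\sum_{\theta_i\in F}2^i$. It always contains the last element of $C$. Let $M$ be the matrix, with rows and columns indexed by $\Theta$, whose row $\theta_t$ is the indicator of $F(C_t)$.

**Lemma 3.1.** *For any labelling and any nonsingular square submatrix $M'$ of $M$, every program for the list problem has at least $\log_2|\det M'|-O(n)$ essential steps.*

**Proof.** With $O(n)$ further steps we can obtain the $q_A$ from the $x_A$, find $Z(\Theta)$ by (4), and so compute every $Z(C_t)$.

Give $x_A$ the weight $[A\text{ is exclusive}]-[A\text{'s mother is exclusive}]$. The monomial of $F$ in (5) then has weight

$$-[\Theta\text{ is exclusive}]-\sum_E(d_E-1),$$

where $E$ ranges over the exclusive nodes meeting $F$, and $d_E$ counts the daughters of $E$ meeting $F$. This weight is greatest exactly when $F$ is admissible.

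Order exponent vectors first by weight, then lexicographically by the exponents of the leaves $\theta_n,\dots,\theta_1$, and then lexicographically by the remaining exponents. The leading monomial of $Z(C_t)$ is that of $F(C_t)$. Hence $M$ consists of the leaf columns of the matrix with rows $\ell(Z(C_t))$, and Lemma 1.1 applies. □

In the order of the list, $M$ is triangular with determinant 1. Its large minors will come from a factorization.

For a node $A$, let $M_A$ be the matrix indexed by $A$ whose row $\theta_t$ is the indicator of $F(C_t\cap A)$. Let $\Delta_A$ be the difference operator on $\mathbb R^A$:

$$(\Delta_Au)(\theta)=u(\theta)-u(\theta'),$$

where $\theta'$ is the last element of $A$ listed before $\theta$. The second term is omitted for the first element of $A$. In what follows $\bigoplus$ denotes the block-diagonal sum of matrices.

**Lemma 3.2.** *With $B$ ranging over the daughters of $A$,*

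$$M_A=\bigoplus_BM_B\ \text{ if $A$ is exclusive},\qquad \Delta_AM_A=\bigoplus_B\Delta_BM_B\ \text{ if $A$ is inclusive}.$$

**Proof.** Let $B$ be the daughter containing $\theta_t$. If $A$ is exclusive, then $F(C_t\cap A)$ contains $\theta_t$, so it lies in $B$ and equals $F(C_t\cap B)$. If $A$ is inclusive, then $F(C_t\cap A)$ is the union of the sets $F(C_t\cap B')$ over all daughters $B'$. Only the set for $B$ changes when $\theta_t$ is added. □

## 4. Bounding the Cost

We prove Theorem 2.1 in three stages. First we choose the labels so that $M$ is a product of alternating layers of differences and inverse differences. Next we follow a subspace of small relative dimension through one layer. For a random list, differencing multiplies its squared volume by nearly 2 per dimension, while inverse differencing divides it by strictly less than 2. Finally we add these gains over the tree.

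### 4.1. First stage

Put $\delta=10^{-6}$ and $k=4/\delta$. A light edge at least halves the size of a node, so $H\le n\log_2n$. The bound on essential steps is therefore trivial for $n<k$, and we assume $n\ge k$.

We single out certain nodes as *gates*, and we partition each gate into *parts*. The root is a gate. Given a gate $A$, consider the maximal nodes $B\subset A$ with $|B|\le|A|/k$. They partition $A$. Those with $|B|\ge k$ are gates and are parts of $A$. The others are broken into singletons, which are the remaining parts of $A$.

Between a gate and one of these maximal nodes there are at most $\log_2k+1\le23$ light edges. The same bound holds on a path below a node of size less than $k$. Hence

$$H\le23\Big(n+\sum_{\text{gates }A}|A|\Big). \tag{6}$$

Label the root inclusive, and let the labels alternate along each chain of gates. Give every other nonterminal node the label of the smallest gate containing it. By iteration, Lemma 3.2 holds for a gate with its parts in place of its daughters.

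Put $T_A=\Delta_A$ for an exclusive gate and $T_A=\Delta_A^{-1}$ for an inclusive gate. Define $Y_B=(1)$ for singletons, and for gates define

$$Y_A=T_A\bigoplus_{\text{parts }B}Y_B. \tag{7}$$

By induction, $Y_A=M_A$ for inclusive gates and $Y_A=\Delta_AM_A$ for exclusive gates. In particular $M=Y_\Theta$.

To gain symmetry, we now close the list induced on each gate $A$ into a cycle. Write $\theta^+$ and $\theta^-$ for the successor and predecessor of $\theta$ on this cycle. Let $(Ru)(\theta)=u(\theta^-)$, and let $\Pi$ be the orthogonal projection onto the constants in $\mathbb R^A$. Set

$$\tilde\Delta_A=I-R+\tfrac12\Pi,\qquad K=\tfrac12(R+R^{\mathsf T}),\qquad G=\tilde\Delta_A^{\mathsf T}\tilde\Delta_A=2(I-K)+\tfrac14\Pi .$$

With $N=|A|$, the eigenvalues of $G$ are $1/4$ and $4\sin^2(\pi j/N)$ for $0<j<N$. Since $\sin(\pi j/N)\ge2\min(j,N-j)/N$,

$$\text{the $i$th smallest eigenvalue of $G$ is at least }(i/2N)^2. \tag{8}$$

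Define $\tilde T_A$, $\tilde Y_A$, and $\tilde M=\tilde Y_\Theta$ as before, using $\tilde\Delta_A$ in place of $\Delta_A$. The matrix $\tilde Y_A$ depends only on the cyclic order of $A$.

**Lemma 4.1.** *For every list, $\Psi(\tilde M)\le\Psi(M)+O(n)$.*

**Proof.** Extend all operators to $\mathbb R^\Theta$ by the identity. Then $M$ is the product of the $T_A$, each standing to the left of those for gates inside $A$. Factors for disjoint gates commute.

Replace the $T_A$ by the $\tilde T_A$ one at a time, in order of decreasing size. Just before the replacement at $A$, the product has the form $XY_A$. The replacement therefore multiplies it on the right by

$$J=Y_A^{-1}\tilde T_AT_A^{-1}Y_A.$$

Since $\tilde\Delta_A-\Delta_A$ has rank at most 2, so does $J-I$. Thus at most two singular values of $J$ exceed 1. The operators $\tilde\Delta_A^{\pm1}$, and $\Delta_B^{\pm1}$ for $B\subseteq A$, have norm at most $2|A|$. There are at most $\log_2|A|$ layers of gates in $A$, so $\|Y_A^{\pm1}\|\le(2|A|)^{\log_2|A|}$. Hence $\Psi(J)=O(\log^2|A|)$.

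Gates with sizes in $[2^j,2^{j+1})$ are disjoint, so there are at most $n/2^j$ of them. By (1), the total increase in $\Psi$ is $O(n\sum_jj^22^{-j})=O(n)$. □

### 4.2. Second stage

Draw the tree in the plane and *mark* every millionth leaf from left to right. The marks do not depend on the list. Since $\delta|A|\ge4$ for a gate $A$, the number $m_A$ of its marked leaves satisfies

$$\tfrac34\delta|A|\le m_A\le\tfrac54\delta|A|. \tag{9}$$

Let $V_A\subseteq\mathbb R^A$ be the image of the span of the marked coordinate vectors under $\bigoplus_B\tilde Y_B$, where $B$ ranges over the parts of $A$. It has dimension $m_A$. Let $\gamma_A$ be twice the natural logarithm of the factor by which $\tilde T_A$ multiplies volume on $V_A$. Volumes multiply over orthogonal blocks, so the recursion for $\tilde Y_A$ gives

$$2\Psi(\tilde M)\ge\sum_{\text{gates }A}\gamma_A. \tag{10}$$

Now let the list be uniformly random, and fix a gate $A$. Write $N=|A|$ and $m=m_A$, and let $P$ be the orthogonal projection onto $V_A$. The matrix $P$ is block diagonal with respect to the parts, and it is determined by their cyclic orders. In the next two lemmas, probabilities and expectations are conditional on these cyclic orders, so that $P$ is fixed. We write $\|\cdot\|_{\mathrm F}$ for the Frobenius norm.

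**Lemma 4.2.** *We have $\mathrm E\,|\operatorname{tr}(PR^j)|\le m/k$ for $j=1,2$, and $\mathrm E\,\|PRP\|_{\mathrm F}^2\le3\delta m$.*

**Proof.** The list on $A$ can be generated by independent uniform choices of two kinds: an allocation of the $N$ positions to the parts, and a first element for the cycle of each part. It follows that two elements of different parts occupy a uniformly random pair of distinct positions.

Write $\theta\sim\eta$ when $\theta$ and $\eta$ lie in the same part. Let $\theta$ lie in the part $B$, and let $j\in\{\pm1,\pm2\}$. A given element outside $B$ stands $j$ places after $\theta$ on the cycle with probability $1/(N-1)$. So the element in that place belongs to $B$ with probability $(|B|-1)/(N-1)\le1/k$.

The trace of $PR^j$ is the sum of $P(\theta,\eta)$ over the pairs with $\eta$ standing $j$ places after $\theta$. We have

$$|P(\theta,\eta)|\le\tfrac12\big(P(\theta,\theta)+P(\eta,\eta)\big)[\theta\sim\eta]$$

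and $\operatorname{tr}P=m$. The first assertion follows.

For the second, use

$$\|PRP\|_{\mathrm F}^2=\sum_{\theta,\eta}P(\theta,\eta)P(\theta^+,\eta^+).$$

The diagonal entries of $P$ lie in $[0,1]$. Separating the cases $\theta^+\sim\theta$ and $\theta^+\not\sim\theta$, we see that the terms with $\theta=\eta$ have expected sum at most $m(1/k+m/(N-1))$.

A term with $\theta\ne\eta$ vanishes unless $\theta\sim\eta$ and $\theta^+\sim\eta^+$. By $ab\le(a^2+b^2)/2$ and a shift of indices, these terms sum to at most

$$\tfrac12\sum_{\theta\ne\eta}P(\theta,\eta)^2\big([\theta^+\sim\eta^+]+[\theta^-\sim\eta^-]\big). \tag{11}$$

Fix distinct $\theta,\eta$ in a part $B$. The probability that $\theta^+\in B$ is at most $1/k$. Next condition on any placement of the elements of $B$ for which both successors lie outside $B$. The remaining positions are allocated uniformly to the other parts, so the two successors share a part with probability at most $(N/k)/(N-|B|)\le1/(k-1)$. Thus $\Pr[\theta^+\sim\eta^+]\le3/k$, and likewise for predecessors.

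Since $\sum P(\theta,\eta)^2=m$, the expectation of (11) is at most $3m/k$. Finally, $4/k+m/(N-1)\le3\delta$ by (9). □

**Lemma 4.3.** *If $A$ is exclusive, then $\mathrm E\gamma_A\ge m(\ln2-0.06)$. If $A$ is inclusive, then $\mathrm E\gamma_A\ge m(-\ln2+\frac18-\frac2k)$.*

**Proof.** Suppose $A$ is exclusive. Let $\lambda_1\le\dots\le\lambda_m$ and $\kappa_1\ge\dots\ge\kappa_m$ be the eigenvalues of the compressions of $G$ and $K$ to $V_A$. Then $\gamma_A=\sum\ln\lambda_i$, and $\lambda_i\ge2(1-\kappa_i)$.

Put $\rho=\|PRP\|_{\mathrm F}^2/m$. Since $\sum\kappa_i^2\le\rho m$, we have $\sum|\kappa_i|\le m\sqrt\rho$, and the number $r$ of indices with $\kappa_i>1/2$ is at most $4\rho m$. For $i>r$ we have $\ln\lambda_i\ge\ln2-2|\kappa_i|$. For $i\le r$, Cauchy's interlacing theorem and (8) give $\lambda_i\ge(i/2N)^2$. Using $r!\ge(r/e)^r$ and $2\sqrt2\,e<8$, we obtain

$$\gamma_A\ge m\ln2-2m\sqrt\rho-2r\ln(8N/r),$$

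where the last term is zero if $r=0$. Because $\ln x\le2x^{1/4}$ and $N\le2m/\delta$,

$$2r\ln(8N/r)\le4r^{3/4}(8N)^{1/4}\le23\,\rho^{3/4}\delta^{-1/4}m.$$

By concavity and $\mathrm E\rho\le3\delta$, the expected loss from $m\ln 2$ is at most $(2\sqrt3+23\cdot3^{3/4})\sqrt\delta\,m<0.06\,m$.

Now suppose $A$ is inclusive. Since $\tilde\Delta_A$ is normal, $\gamma_A$ is the log determinant of the compression of $G^{-1}$ to $V_A$. Take an orthonormal eigenbasis $e_i$ of this compression. Jensen's inequality gives

$$\gamma_A=\sum_i\ln\langle e_i,G^{-1}e_i\rangle\ge-\sum_i\langle e_i,(\ln G)e_i\rangle=-\operatorname{tr}(P\ln G).$$

For $-1\le\kappa<1$ we have $\ln(1-\kappa)\le-\kappa-\kappa^2/4$. Indeed, the right side minus the left vanishes at 0 and has derivative $\kappa(1+\kappa)/(2(1-\kappa))$. The matrices $G$ and $K$ are diagonal in a common basis, and on the constants $\ln\frac14<\ln2-\frac54$. Hence, as quadratic forms,

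$$\ln G\le(\ln2)I-K-\tfrac14K^2.$$

Since $K^2=\frac12I+\frac14(R^2+R^{-2})$, it follows that

$$\gamma_A\ge-m\ln2+\tfrac18m+\operatorname{tr}(PR)+\tfrac18\operatorname{tr}(PR^2).$$

Lemma 4.2 completes the proof. □

### 4.3. Third stage

**Proof of Theorem 2.1.** The bounds of Lemma 4.3 also hold unconditionally. Divide the bound for each gate equally among its marked leaves. A marked leaf lying in $g$ gates meets the two labels alternately. Each successive pair of gates gives it at least $\frac18-\frac2k-0.06>\frac1{16}$, and an unpaired gate gives it at least $-1$. Its total is at least $g/32-2$. By (9) and (10),

$$2\,\mathrm E\Psi(\tilde M)\ge\frac1{32}\sum_{\text{gates }A}m_A-2n\ge\frac\delta{64}\sum_{\text{gates }A}|A|-2n.$$

Together with (6) and Lemma 4.1, this yields

$$\mathrm E\Psi(M)\ge\frac{\delta H}{2944}-O(n). \tag{12}$$

Generate the list by assigning independent uniform times to the leaves. Changing one time alters at most three rows of $\Delta_A$ for each gate containing that leaf, and it leaves the other $\Delta_A$ unchanged. Each affected factor $T_A$ thus changes by a matrix of rank at most 3, and $M$ changes by one of rank at most $3\log_2n$. By (3), $\Psi(M)$ changes by at most $b=3\log_2n\,\ln n$.

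McDiarmid's inequality [10] says that a function of $n$ independent variables, each affecting it by at most $b$, falls $t$ below its mean with probability at most $\exp(-2t^2/(nb^2))$. Take $t=n$. Outside a fraction $\exp(-c_3n/\ln^4n)$ of the lists, the bound (12) then holds for $\Psi(M)$ itself. Now (2) and Lemma 3.1 give $c_1H-c_2n$ essential steps.

Every program also has at least $n-1$ steps. The functions $\mathrm{Pl}(C_1),\dots,\mathrm{Pl}(C_{n-1})$ are distinct and less than 1 when all $q_A$ lie in $(0,1)$, and they equal 1 when all $q_A$ vanish. So none is an input or a constant. Finally, $\max(n-1,\ c_1H-c_2n)=\Omega(H)$. □

### 4.4. Unbalanced trees

When $H$ is small and the branching is bounded, the tree has long heavy paths. We place copies of the matrix of Lemma 1.2 along them.

**Proof of Theorem 2.2.** Put $\mu=\sqrt{\log_2n}$ and $b=2^{\mu/4}$. If $H\ge\mu n/2$, Theorem 2.1 suffices. So assume $H<\mu n/2$. Then at least half the leaves have at most $\mu$ light edges above them.

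Decompose the tree into maximal heavy paths, allowing paths of one node. Let $N_\pi$ be the size of the top node of the path $\pi$. The *side set* of a nonterminal node $E$ on $\pi$ is $E\setminus E^*$. Call it *thin* if its size is at most $N_\pi/b^2$. Each path has fewer than $b^2$ side sets that are not thin.

A leaf is determined by the sequence of light edges above it. So the number of leaves that have at most $\mu$ light edges and lie in no thin side set is at most $(2fb^2)^\mu=(2f)^\mu\sqrt n=o(n)$. For large $n$, the thin side sets therefore cover at least $n/3$ leaves. Any two side sets are nested or disjoint. Retain only the maximal thin ones, and let $w_\pi$ be the total size of those belonging to $\pi$.

Discard the paths with $w_\pi<N_\pi/b$. Since $\sum N_\pi=n+H\le\mu n$, this loses $o(n)$ leaves, and the remaining paths have $\sum w_\pi\ge n/4$.

On a remaining path, each retained side set has size at most $w_\pi/b$. Working downward, collect these sets into consecutive groups with total sizes in $[w_\pi/b,\ 2w_\pi/b)$. We obtain at least $(b-1)/2\ge b/3$ groups.

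Let $h$ be the largest integer with $2^{h+1}\le b/3$, and take the configuration of Lemma 1.2. Then $b/84\le s\le b/6$. On each remaining path, assign the $2s$ sites and corners to the first $2s$ groups, in order of increasing first coordinate. Label a node exclusive if its side set is one of those forming a group assigned to a corner. Label all other nonterminal nodes inclusive.

From these $2s$ groups form $\lceil w_\pi/b\rceil$ disjoint *batches*, each with one leaf from every group. List all the batches one after another, ordering each by increasing second coordinate. Put the unused leaves last.

Let $\theta_t$ represent the corner $z$ in some batch. The elements of this batch in $C_t$ are the last elements of $C_t$. So $F(C_t)$ meets the batch in the best admissible subset of these elements, and that subset contains $\theta_t$. Two leaves of a batch have an inclusive lowest common ancestor exactly when the one from the higher group represents a site. The subset therefore consists of $\theta_t$ and the leaves representing sites $p<z$.

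Take the submatrix $M'$ of $M$ whose rows represent corners and whose columns represent sites. It is block triangular, and each batch contributes the matrix of Lemma 1.2 as a diagonal block. Hence

$$\log_2|\det M'|\ge\sum_\pi\frac{w_\pi}b\cdot\frac s2\big(\log_2(h-3)-16\big)\ge\frac n{672}\big(\log_2(h-3)-16\big).$$

Since $h=\mu/4-O(1)$, Lemma 3.1 gives the result. □

### 4.5. Matching algorithms

The upper bounds use established methods. The second is the tree contraction of Miller and Reif [11], which Delcher, Grove, Kasif, and Pearl [4] applied to Bayesian trees. Evidence of both signs is now allowed.

**Proof of Theorem 2.3.** Start with $C=\emptyset$ and add the elements of the list one at a time. Each addition changes (4) only along one path to the root. At every node, store the sum of the $z_B$, the product of the nonzero factors $1-y_B$, and the number of zero factors. These can be updated in $O(1)$ steps per node on the path, giving $O(W)$ steps in all.

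For the other bound, make the tree binary by inserting nodes with vacuous evidence. In (4), the pair $(y_A,z_A)$ is an affine function of either daughter's pair when the other is fixed. We use two kinds of *pieces*:

- The piece $(A)$ has leaves $A$ and is summarized by $(y_A,z_A)$.
- The piece $(A,B)$, for $B$ strictly below $A$, has leaves $A\setminus B$ and is summarized by the affine map from $(y_B,z_B)$ to $(y_A,z_A)$.

A summary depends on $C$ only through its intersection with the leaves of the piece.

To split $(A)$ when $|A|\ge2$, take the lowest node $E\subseteq A$ with $|E|>|A|/2$. The new pieces are $(A,E)$ and the pieces of the two daughters of $E$. Each has at most half the leaves.

To split $(A,B)$, take the highest node $E$ on the path from $A$ to $B$ whose daughter $E'$ on that path satisfies $|A\setminus E'|>|A\setminus B|/2$. The new pieces are $(A,E)$, $(E',B)$, and $(E\setminus E')$. The first two have at most half the leaves, and the third is a single leaf or is halved in the next round. In both cases we omit pieces without leaves.

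Starting from $(\Theta)$, we reach single leaves in $O(\log n)$ rounds. The pieces in one round have disjoint sets of leaves, and each summary follows from those of its subpieces in $O(1)$ steps.

A family of nested or disjoint sets, with $\Theta$ adjoined, has at most $2s$ distinct intersections with a set of size $s$. The complements contribute at most $2s$ more. Compute each summary once for each distinct intersection. This takes $O(n)$ steps per round, and $O(n\log n)$ in all. The initial segments of a list form such a family. □

### 4.6. Miscellaneous comments

(1) Negative evidence is responsible for the lower bound. If every $q_A$ is zero, the focal elements are nodes. The mass of $A\ne\Theta$, relative to that of $\Theta$, is $\alpha_A\prod_{B\supsetneq A}(1+\alpha_B)$, and running sums of these masses solve the list problem in $O(n)$ steps. Running sums also suffice in the Bayesian case studied by Pearl [15]. So the difficulty that Gordon and Shortliffe [7] found with negative evidence has a real counterpart for hypotheses outside the tree.

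(2) Theorem 2.1 cannot hold for all lists. For the left-to-right list, $C_t\setminus A$ is the same for all $\theta_t\in A$. One can then pass the affine map from $(y_A,z_A)$ to $y_\Theta+z_\Theta$ down the tree in $O(n)$ steps altogether.

(3) The worst-case lower bounds persist if the list ranks the answers by their own plausibilities, even when sorting is free. For negative evidence, $\mathrm{Pl}(\{\theta\})$ is proportional to $\prod_{A\ni\theta,\,A\ne\Theta}x_A$. Every ranking therefore occurs on an open set of inputs, and Section 1.1 applies.

(4) The results are asymptotic. The proof gives a value of $c_1$ below $10^{-9}$, and it says nothing about approximate computation.

### 4.7. Comparison with earlier bounds

Orponen [13] proved that Dempster's rule is #P-complete for unrestricted evidence. Pinto Prieto and de Haan [16] studied how its complexity depends on the structure of the evidence, and how hierarchies can be recognized and exploited. Kennes and Smets [9] proved the fast Möbius transform optimal within a restricted class of algorithms. We know of no earlier superlinear lower bound for evaluating linearly many hypotheses from hierarchical evidence.

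Logarithmic lower bounds per operation are known for dynamic problems, such as that of Pătraşcu and Demaine [14] for partial sums. Those arguments require each answer before the later inputs arrive, whereas our programs see all inputs at once. For that off-line setting, Chazelle proved bounds of $\Omega(n\log\log n)$ for boxes [2] and $\Omega(n\log n)$ for halfplanes [3], counting additions and subtractions. Our use of singular values follows his, and Theorem 2.2 transfers the first of these bounds to Dempster's rule. Theorem 2.1 needs the separate argument of Sections 4.1–4.3. The general expectation that noncommuting random products expand volumes goes back to Furstenberg [6], though we use no result from that theory.

## 5. Generalizations

The initial segments of a list, together with the singletons, form a second tree on $\Theta$. Theorems 2.1 and 2.3 therefore settle a more general question. If the evidence is organized by one hierarchy and the hypotheses by another, the worst-case arithmetic cost is $\Theta(n\log n)$. When the hierarchies coincide, it is $\Theta(n)$ by [18].

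The lower bounds also apply to a Bayesian computation. Attach a binary variable to each node. Let the root have value 1, and let each other node $A$ copy its mother with probability $x_A$ and take the value 0 otherwise. Then $1-Z(C_t)$, with $Z$ as in (5), is the probability that the first $t$ leaves in the list are all 0. On a complete binary tree, computing these $n$ likelihoods from the parameters requires $\Omega(n\log n)$ arithmetic steps for almost every order of observation, even if that order is announced beforehand.

A gap remains for very unbalanced trees. For the binary tree in which every nonterminal node has a leaf as a daughter, we have shown only that the worst list costs between $\Omega(n\log\log n)$ and $O(n\log n)$.
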